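# Granger Causality Tests without Sparsity: Efficient HAC-Based Inference and the Exact Limit on the Number of Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Granger causality, defined through linear projections, when the number of controls is proportional to the sample size $T$. The coefficients are unrestricted. The error may be serially correlated, and correlated with leads and lags of every regressor. We show that a single quantity, the effective number of controls $p_e$, decides whether root-$T$ inference is possible. When $p_e/T$ stays below one, a generalized least squares estimator with Toeplitz weights computed from the controls is asymptotically normal for linear processes with polynomial tails, and a corrected HAC estimator gives chi-squared Wald tests. Around every nondegenerate Gaussian process, the resulting test of one coefficient attains the local minimax power bound. Once $p_e$ reaches $T$, no valid test has nontrivial minimax power against root-$T$ alternatives. For controls with a common autocorrelation function, the limit on their number is Bartlett's effective sample size.

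## 1 Introduction

Predictive regressions in macroeconomics and finance often have nearly as many series as dates. For example, Babii, Ghysels, and Striaukas (2019) ask whether news predicts the VIX, using 180 news series and about 330 monthly observations.

Granger (1969) wanted predictability to be judged against all other available information. Babii et al. pursue this idea under its weakest definition, in which the regression is only a linear projection. Its error need not be an innovation, so inference uses heteroskedasticity and autocorrelation consistent (HAC) standard errors, as in Newey and West (1987) and Andrews (1991). Their theory requires the projection coefficients and rows of the precision matrix to be sparse; see Adamek, Smeekes, and Wilms (2023) for related results. Sparsity is not part of Granger's definition, and a rotation of the controls destroys it while leaving the hypothesis unchanged. We ask how many controls a test can handle without it.

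Least squares does not answer this question. Mikusheva and Sølvsten (2023), whose work is closest to ours, show that it can be inconsistent with many autocorrelated regressors. They correct it for i.i.d. errors that feed back into the regressors for finitely many periods, and they leave autocorrelated errors open. Their exogenous component need not be stationary, so our models are not nested. Lahiry and Tieplova (2026) debias ridge regression for independent Gaussian autoregressive covariates with known dynamics and independent noise. For cross-sectional data, see Cattaneo, Jansson, and Newey (2018).

In this paper, we construct an asymptotically normal estimator and a consistent variance estimator for the projection model. They are valid whenever an effective number of controls $p_e$ stays below $T$ by a fixed fraction. For Gaussian data we prove a matching lower bound: the asymptotic variance cannot be reduced, and root-$T$ inference is impossible when $p_e\geq T$. The lower bound holds in arbitrarily small neighborhoods of each nondegenerate process, not only in a worst case.

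The upper bound uses cumulant expansions (Lytova and Pastur, 2009), a matrix Dyson equation (Ajanki, Erdős, and Krüger, 2019), and an inequality of Brailovskaya and van Handel (2024). The lower bound turns higher-order scores into least favorable priors. Such scores go back to Bhattacharyya (1946). Related polynomials are used for estimation by Robins et al. (2008) and Kong and Valiant (2018).

Section 2 develops the estimator and the tests. Section 3 gives the efficiency bound, and Section 4 concludes. The Appendix proves the theorems, and the Supplementary Material proves the random matrix results they use.

**Notation:** Put $[T]=\{1,\dots,T\}$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$, and the $L_r$ norm of a random variable is $\|\cdot\|_r$. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Coordinate vectors are $e_s$. The $T\times T$ matrix $L_k$ has $(t,s)$ entry $\mathbf 1\{s-t=k\}$, and $\mathcal T(\gamma)=\sum_k\gamma(k)L_k$. We write $a_T\lesssim b_T$ if $a_T\le Cb_T$ for a constant $C$. Distributions and dimensions may depend on $T$, but the constants in the assumptions do not.

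## 2 HAC-based inference with many controls

We first state the central limit theorem. We then describe the weights, the variance estimator, and the tests.

### 2.1 Debiased central limit theorem

Consider the linear projections
$$
y_t=\beta_0+z_t^\top\theta+x_t^\top\beta+u_t,\qquad z_t=\Pi_0+\Pi^\top x_t+v_t,\qquad t\in\mathbf Z .
$$
Here $y_t$ is a future value of the target, and $z_t\in\mathbf R^g$ holds a fixed number of lags or lag aggregates of the candidate cause. The controls $x_t\in\mathbf R^p$ may include lags of the target. The only orthogonality is the one that defines the projections: $u_t$, $v_t$, and $x_t$ are mutually uncorrelated at the same date.

Our procedures are equivariant under changes of units and invertible affine transformations of the controls. We therefore normalize $w_t=(u_t,v_t^\top,x_t^\top)^\top$ to have mean zero and identity covariance.

**Assumption 2.1 (Data).** *For constants $c>0$ and $a>2$, and with $\pi_j=(1+|j|)^{-a}$:*

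*(i) $w_t=\sum_{j\in\mathbf Z}\Psi_j\varepsilon_{t-j}$, where $\varepsilon_t\in\mathbf R^n$, $n\le cT$, and $\|\Psi_j\|\le c\pi_j$;*

*(ii) the shocks $\varepsilon_{t,i}$ are independent, identically distributed over $t$, with mean zero, variance one, and $\|\varepsilon_{t,i}\|_q\le c$;*

*(iii) the long-run variance $\Omega_0$ of $u_tv_t$ satisfies $\Omega_0\succeq I/c$.*

The assumption allows polynomial tails, polynomially decaying dependence, and feedback at all leads and lags. The spectral density of $w_t$ may be singular, as it is when several lags of one series are included. Unlike the $\tau$-mixing condition of Babii et al., it does not cover GARCH-type shocks.

Let $\Gamma_k=\mathbb E[w_tw_{t+k}^\top]$ and $\Gamma_k^x=\mathbb E[x_tx_{t+k}^\top]$. Define a positive semidefinite operator $K$ on $\ell_2(\mathbf Z)$ and the *effective number of controls* by
$$
K_{kl}=\frac1T\langle\Gamma_k^x,\Gamma_l^x\rangle,\qquad p_e=T\|K\|=\max_{\|Z\|_F=1}\sum_{k\in\mathbf Z}\langle\Gamma_k^x,Z\rangle^2 .
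$$

**Assumption 2.2 (Dimension).** *$p_e\le\varrho T$ for a constant $\varrho<1$.*

We always have $p_e\ge p$, with equality for serially uncorrelated controls. If $\Gamma_k^x=\rho_kI$, then $p_e=p\sum_k\rho_k^2$. In that case the assumption keeps $p$ below $T/\sum_k\rho_k^2$, the effective sample size associated with Bartlett (1935).

**Assumption 2.3 (Bandwidth).** *$m=\lfloor T^\mu\rfloor$ with $1/(2a-2)<\mu<1/2$, and $q\ge q_0(\mu)$ for a sufficiently large finite constant $q_0(\mu)$.*

The choice $\mu=1/3$ is admissible when $a>5/2$. We have not tried to minimize $q_0$.

Let $\mathbf y,\mathbf z,\mathbf u,\mathbf v$ stack the observations $t\in[T]$. Let the columns of $N$ be an orthonormal basis for the vectors in $\mathbf R^T$ orthogonal to the constant and to all controls. For symmetric $A$ with $N^\top AN\succ0$, put $M(A)=N(N^\top AN)^{-1}N^\top$. With $\hat A$ defined in the next subsection, the estimator is
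$$
\hat\theta=(\mathbf z^\top\hat M\mathbf z)^{-1}\mathbf z^\top\hat M\mathbf y,\qquad\hat M=M(\hat A).
$$
To describe its variance, put $H=(I-K)^{-1}$ and
$$
\gamma_{uu}(k)=\mathbb E[u_tu_{t+k}],\quad\gamma_{vv}(k)=\mathbb E[v_tv_{t+k}^\top],\quad\gamma_{uv}(k)=\gamma_{vu}(-k)=\mathbb E[u_tv_{t+k}].
$$

**Theorem 2.1.** *Under Assumptions 2.1–2.3, $\hat A$ exists and is unique with probability tending to one, and*
$$
\sqrt T\,\Omega^{-1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,I_g),
$$
*where*
$$
\Omega=\Omega_0+\sum_{k,l\in\mathbf Z}(H-I)_{kl}\left\{\gamma_{uu}(k)\gamma_{vv}(l)+\gamma_{uv}(k)\gamma_{vu}(l)^\top\right\}
$$
*is bounded and satisfies $\Omega\succeq\Omega_0$.*

The second term is the cost of not knowing $\beta$ and $\Pi$. For example, if all components of $w_t$ are independent with a common autocorrelation function, then $\Omega=\Omega_0/(1-p_e/T)$.

### 2.2 Toeplitz weights

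We define $\hat A$ by the convex program
$$
\hat A=\arg\min_A\mathcal Q(A),\qquad\mathcal Q(A)=\operatorname{tr}A-\log\det(N^\top AN).
$$
The minimum is over symmetric $A=\sum_{|k|\le m}a_kL_k$ with $N^\top AN\succ0$. The program has $m+1$ variables and uses only the controls. Its first-order conditions are
$$
\operatorname{tr}\hat M=T,\qquad\langle L_k,\hat M\rangle=0\quad\text{for }1\le|k|\le m .
$$

To see why these conditions matter, suppose that $(\mathbf u,\mathbf v)$ is independent of the controls. The conditional mean of $\mathbf v^\top M\mathbf u$ is then $\sum_{k\ne0}\gamma_{vu}(k)\langle L_k,M\rangle$. For least squares, these traces are typically of order $p$. Setting such traces to zero is the idea of Mikusheva and Sølvsten (2023). Theorem 2.1 shows that our weights also remove the bias when both errors are correlated with past and future controls.

The matrix $\hat A$ does not estimate an error covariance, and it may be indefinite. Allowing this is what lets the estimator reach the boundary $p_e=T$.

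### 2.3 HAC estimator

Put $\tilde{\mathbf u}=\hat M(\mathbf y-\mathbf z\hat\theta)$ and $\tilde{\mathbf v}=\hat M\mathbf z$. Let $s_{uu},s_{vv},s_{uv},s_{vu}$ be their sample autocovariances, for example $s_{uv}(k)=T^{-1}\sum_t\tilde u_t\tilde v_{t+k}$. Such sums run over $t$ with $t,t+k\in[T]$. The truncated HAC estimator is
$$
\tilde\Omega=\sum_{|k|\le m}\Big\{\frac1T\sum_t\tilde u_t\tilde u_{t+k}\tilde v_t\tilde v_{t+k}^\top-s_{uv}(0)s_{uv}(0)^\top\Big\}.
$$
With many controls, the residual autocovariances estimate $H\gamma$ instead of $\gamma$. We correct for this in the spirit of Rao (1970). For $|k|,|l|\le m$, let $\hat H_{kl}=T^{-1}\langle L_k,\hat ML_l\hat M\rangle$, and set
$$
\hat\Omega=\tilde\Omega+\sum_{|k|,|l|\le m}(\hat H^{-1}-I)_{kl}\left\{s_{uu}(k)s_{vv}(l)+s_{uv}(k)s_{vu}(l)^\top\right\}.
$$

**Theorem 2.2.** *Under Assumptions 2.1–2.3, $\|\hat\Omega-\Omega\|=o_P(1)$.*

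### 2.4 Granger causality tests

The null hypothesis of no Granger causality is $\theta=0$. Consider the Wald statistic
$$
\mathcal W_T=T^{-1}(\mathbf z^\top\hat M\mathbf y)^\top\hat\Omega^{-1}(\mathbf z^\top\hat M\mathbf y).
$$
By Theorems 2.1 and 2.2, $\mathcal W_T\xrightarrow{d}\chi^2_g$ under the null. Under $\theta=h/\sqrt T$, it is asymptotically noncentral chi-squared with noncentrality $h^\top\Omega^{-1}h$. The theorems hold along arbitrary sequences of processes, so these approximations are uniform, in particular over all $\beta$ and $\Pi$.

## 3 Efficiency bound

We now show that neither $\Omega$ nor the boundary in Assumption 2.2 can be improved. The lower bound keeps the lag structure of the regression fixed and perturbs only the underlying series. We normalize spectral densities as $f(\omega)=\sum_k\Gamma_ke^{-ik\omega}$.

**Assumption 3.1 (Reference process).** *Assumption 2.1 holds with Gaussian shocks, $g=1$, and $\theta=0$. Moreover, $w_t=D(L)\eta_t$ and $\eta_t=\sum_j\Upsilon_j\varepsilon_{t-j}$, where $\|\Upsilon_j\|\le c\pi_j$ and the lag polynomial $D$ has bounded degree and coefficients of bounded norm. The spectral densities of $\eta_t$ and of $(u_t,v_t)$ are at least $I/c$.*

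For $r>0$, let $\mathcal P_T(r)$ consist of the Gaussian laws
$$
(y_t,z_t,x_t^\top)^\top=D(L)\sum_j\tilde\Upsilon_j\varepsilon_{t-j},\qquad\|\tilde\Upsilon_j-\Upsilon_j\|\le r\pi_j .
$$
Here the data are written in the coordinates of the reference process, which does not affect the projection coefficient $\theta(P)$. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, and fix $r,h>0$ and $\alpha\in(0,1)$. Let $\phi_T$ be any tests whose rejection probability is at most $\alpha+o(1)$ uniformly over $P\in\mathcal P_T(r)$ with $\theta(P)=0$. Put*
$$
\mathfrak p_T=\inf\{\mathbb E_P\phi_T:\ P\in\mathcal P_T(r),\ \theta(P)=h/\sqrt T\}.
$$
*(i) Under Assumption 2.2, $\mathfrak p_T\le\Phi(h/\sqrt\Omega-z_{1-\alpha})+o(1)$.*

*(ii) If $\liminf p_e/T\ge1$, then $\mathfrak p_T\le\alpha+o(1)$.*

In case (i) and for small $r$, Assumptions 2.1 and 2.2 hold throughout $\mathcal P_T(r)$ with slightly different constants, and the asymptotic variance is $\Omega+O(r)$. The one-sided $t$-test from Section 2 therefore attains the bound as $r\downarrow0$.

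Case (ii) can occur with $p$ far below $T$. For independent AR(1) controls with coefficient $\rho$, the boundary is $p/T=(1-\rho^2)/(1+\rho^2)$. This is about $0.47$ for $\rho=0.6$ and $0.10$ for $\rho=0.9$. The theorem does not exclude inference at slower rates, or under further restrictions such as sparsity or strict exogeneity.

## 4 Conclusion

Projection-based Granger causality can be tested at the usual rate with proportionally many controls and unrestricted coefficients. It suffices to use Toeplitz weights from a small convex program and to correct the HAC estimator. For Gaussian data this procedure is efficient, and $p_e=T$ is the exact boundary for root-$T$ inference. The optimal rate beyond the boundary and the extension to conditionally heteroskedastic shocks remain open.

# APPENDIX

## A.1 Proofs

Fix $\delta>0$, sufficiently small in terms of $1/2-\mu$. We write $\tilde O(b)$ for $O_P(T^{C\delta}b)$, where $C$ is universal. Put
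$$
A^0=I-\frac1T\sum_k\operatorname{tr}(\Gamma_k^x)L_k,\qquad M^0=M(A^0).
$$
Proposition S.1 in the Supplementary Material collects the properties of $M^0$. For $g=1$, put also
$$
\sigma_j^2=\gamma_{uu}^\top K^j\gamma_{vv}+\gamma_{uv}^\top K^j\gamma_{vu},\qquad\mathrm{cum}_k=\operatorname{cum}(u_0,v_0,u_k,v_k).
$$
Then $\Omega=\sum_{j\ge0}\sigma_j^2+\sum_k\mathrm{cum}_k$. Assumption 2.1 gives $\|\Gamma_k\|+|\mathrm{cum}_k|\lesssim\pi_k$ and $|K_{kl}|\lesssim\pi_k\pi_l$.

**Proof of Theorem 2.1.** All bounds below hold with probability tending to one. In a symmetric direction $E$, the first two derivatives of the convex function $\mathcal Q$ are
$$
\langle E,I-M(A)\rangle\qquad\text{and}\qquad\langle E,M(A)EM(A)\rangle .
$$
We also have $M(A)-M^0=M(A)(A^0-A)M^0$.

Since $H\succeq I$ and $mT^{C\delta-1/2}\to0$, Proposition S.1(i) gives a constant $c_0>0$ with the following property. If $\|A-A^0\|\le c_0$, then $N^\top AN\succ0$, $\|M(A)\|\lesssim1$, and
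$$
\langle\mathcal T(b),M(A)\mathcal T(b)M(A)\rangle\ge T|b|^2/2\tag{A.1}
$$
for all sequences $b$ supported on $|k|\le m$.

Let $A_m$ be $A^0$ with the diagonals $|k|>m$ deleted. Then $\|A_m-A^0\|\lesssim m^{1-a}$ and $\|A_m-A^0\|_F\lesssim\sqrt T\,m^{1/2-a}$. By Proposition S.1(i),
$$
|\langle\mathcal T(b),I-M(A_m)\rangle|\lesssim T|b|\epsilon_T,\qquad\epsilon_T=\sqrt m\,T^{C\delta-1}+m^{1/2-a}.
$$
On a ball of symmetric sequences $|b|\le C'\epsilon_T$, Assumption 2.3 gives $\|\mathcal T(b)\|\lesssim\sqrt m\,\epsilon_T=o(T^{-1/2})$, so (A.1) applies. For large $C'$, we get $\mathcal Q(A_m+\mathcal T(b))>\mathcal Q(A_m)$ on the boundary of this ball. By convexity and (A.1), the ball contains the unique minimizer. Hence
$$
\|\hat M-M^0\|=o_P(T^{-1/2}).\tag{A.2}
$$

Since $\hat M$ annihilates the constant and the controls,
$$
\sqrt T(\hat\theta-\theta)=\Big(\frac{\mathbf v^\top M^0\mathbf v}T+o_P(1)\Big)^{-1}\Big(\frac{\mathbf v^\top M^0\mathbf u}{\sqrt T}+o_P(1)\Big).
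$$
The limit follows from Proposition S.1(ii), polarization, and the Cramér–Wold device. Boundedness of $\Omega$ follows from $\|H\|\le(1-\varrho)^{-1}$. Lemma A.1 below, applied to linear combinations of $v_t$, gives $\Omega\succeq\Omega_0$. ∎

**Proof of Theorem 2.2.** Since $\hat H_{kl}=\hat H_{lk}=\hat H_{-k,-l}$, and likewise for $H$, both $\hat\Omega$ and $\Omega$ are symmetric. It suffices to compare their quadratic forms, so we replace $v_t$ by a unit linear combination of its components.

By (A.2) and Theorem 2.1, $|\tilde{\mathbf u}-M^0\mathbf u|+|\tilde{\mathbf v}-M^0\mathbf v|=O_P(1)$. Proposition S.1(iii) therefore gives
$$
\hat\Omega=\sum_{|k|\le m}\mathrm{cum}_k+s_{uu}^\top\hat H^{-1}s_{vv}+s_{uv}^\top\hat H^{-1}s_{vu}+\tilde O(mT^{-1/2}),
$$
where the vectors are indexed by $|k|\le m$.

Let $s$ be one of these vectors, $\gamma$ the corresponding autocovariance sequence, and $\gamma^{(m)}$ its restriction to $|k|\le m$. By Proposition S.1 and (A.2), uniformly in $k,l$,
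$$
s(k)=(H\gamma)(k)+\tilde O(T^{-1/2}),\qquad\hat H_{kl}=H_{kl}+\tilde O(T^{-1/2}).
$$
Since $|\gamma|_1\lesssim1$ and $\sum_{|l|>m}|\gamma(l)|=o(T^{-1/2})$, every entry of $s-\hat H\gamma^{(m)}$ is $\tilde O(T^{-1/2})$. By (A.1), $\|\hat H^{-1}\|\le2$ with probability tending to one. Hence $|\hat H^{-1}s-\gamma^{(m)}|=o_P(1)$, while $|s|=O_P(1)$. It follows that
$$
\hat\Omega=\sum_k\mathrm{cum}_k+\gamma_{uu}^\top H\gamma_{vv}+\gamma_{uv}^\top H\gamma_{vu}+o_P(1)=\Omega+o_P(1).\qquad∎
$$

**Proof of Theorem 3.1.** Fix $j_0$, and put $V=\sum_{j\le j_0}\sigma_j^2$ and $s_0=h/\sqrt V$. We show that
$$
\mathfrak p_T\le\Phi(s_0-z_{1-\alpha})+o(1).\tag{A.3}
$$
In case (i), $0\le\Omega-V\lesssim\varrho^{j_0}$. In case (ii), Lemma A.1 gives $\liminf_TV\gtrsim j_0$. Both claims then follow by letting $j_0\to\infty$. Constants below may depend on $j_0$ and $h$.

*Step 1: a parametric family.* Write $\Upsilon$ and $\Psi=D\Upsilon$ for the transfer functions, so that $f=\Psi\Psi^*$. For a real symmetric $(p+2)\times(p+2)$ matrix $\Theta$, take
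$$
\tilde\Upsilon=\Upsilon(I+\Psi^*\Theta\Psi)^{1/2}.
$$
Since $\sum_j\pi_j\pi_{k-j}\lesssim\pi_k$, the binomial series shows that this law belongs to $\mathcal P_T(r)$ when $\|\Theta\|$ is small. The data then have spectral density $f+f\Theta f$ and covariance $\Sigma=I+\sum_k\Gamma_k\Theta\Gamma_k^\top$. Label the first two coordinates $u,v$, and put
$$
\psi(\Theta)=-\sqrt T(\Sigma^{-1})_{vu},\qquad\text{so that}\qquad\sqrt T\,\theta=\psi/(\Sigma^{-1})_{uu}.
$$

The sample is a function of $\eta_t$ on $T+O(1)$ consecutive dates. Replace $\eta_t$ by the Gaussian process on a cycle of length $T'=T+\lceil\sqrt T\rceil$ with periodized autocovariances. On the relevant dates, the squared Frobenius distance between the two covariance matrices is at most of order
$$
T\sum_{j\ge\sqrt T/2}j^{1-2a}\lesssim T^{2-a}.
$$
Both matrices are bounded below, so the total variation distance is $o(1)$ uniformly in $\Theta$. We therefore work in the circular model. Let $\Lambda_\Theta$ be its density and $b(\Theta)=\mathbb E_\Theta\phi_T$.

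*Step 2: an operator that shifts $\theta$.* Let $\nabla_{ij}$ be the derivative with respect to $\Theta$ in the direction $e_ie_j^\top+e_je_i^\top$. With $i_1,\dots,i_j$ running over the controls, define
$$
\mathcal L_j=T^{-j-1/2}\sum_{i_1,\dots,i_j}\nabla_{vi_1}\nabla_{i_1i_2}\cdots\nabla_{i_ju},\qquad\mathcal L=\frac hV\sum_{j\le j_0}(-1)^j\mathcal L_j,\qquad\mathcal U=\sum_{l=0}^{l_0}\frac{\mathcal L^l}{l!}.
$$
Here $\mathcal L_0=T^{-1/2}\nabla_{vu}$, and $l_0\ge2$ is fixed.

Each $\nabla_{ij}$ replaces a factor $\Sigma^{-1}$ by $-\sum_k\Sigma^{-1}\Gamma_k(e_ie_j^\top+e_je_i^\top)\Gamma_k^\top\Sigma^{-1}$. Fix the lags, whose weights are summable, and sum over the control indices. The result is a product of bounded matrix entries and of traces of order at most $T$.

There is at most one trace per summation index. This maximum is reached only if every two derivatives that share an index are inserted next to each other, with that index on their facing sides. For $\mathcal L_j\psi$, this leaves the order $v,i_1,\dots,i_j,u$ and its reverse. Up to $O(\|\Theta\|+T^{-1})$, they contribute $(-1)^j\gamma_{vv}^\top K^j\gamma_{uu}$ and $(-1)^j\gamma_{vu}^\top K^j\gamma_{uv}$. Thus
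$$
\mathcal L_j\psi=(-1)^j\sigma_j^2+O(\|\Theta\|+T^{-1}),\qquad\mathcal L\psi=h+O(\|\Theta\|+T^{-1}).\tag{A.4}
$$

The same count gives $\mathcal L^l\psi=O(T^{(1-l)/2})$ for $l\geq1$. In $\mathcal L^l[(\psi-h)^2]$, a term in which both factors are differentiated is $O(T^{1-l/2})$. It is smaller by a factor $T$ if the derivatives of some $\mathcal L_j$ are split between the two factors. Consequently,
$$
\mathcal U[(\psi-h)^2]=(\psi+\mathcal L\psi-h)^2+O\big(T^{-1/2}(1+|\psi|)\big).\tag{A.5}
$$

*Step 3: two integrations by parts.* Let $\mathsf G$ be a centered symmetric Gaussian matrix with $\mathbb E[\mathsf G_{ij}\mathsf G_{kl}]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. For small $\tau>0$, put
$$
\Theta=\vartheta(e_ue_v^\top+e_ve_u^\top)+\tau T^{-1/2}\mathsf G .
$$
Let $\chi(\mathsf G)\in[0,1]$ be a mollified indicator with polynomially bounded derivatives. We take it equal to one for $\|\mathsf G\|\le C\sqrt T$ and zero for $\|\mathsf G\|\ge2C\sqrt T$. For large $C$, the event $\chi\ne1$ has exponentially small probability.

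By (A.4) with $j=0$ and $\sigma_0^2\gtrsim1$, we can choose $\vartheta=O(\tau)$ so that $\mathbb E[\chi\psi]=0$. The gradient of $\psi$ with respect to $\mathsf G$ has norm $O(\tau)$. The Gaussian Poincaré inequality then gives $\|\chi\psi\|_4\lesssim\tau+o(1)$.

Colons denote Wick ordering; see Janson (1997, Chapter 3). Let $P$ be the polynomial obtained from $\mathcal L$ by replacing $\nabla_{ij}$ with $\sqrt T\mathsf G_{ij}/\tau$. Put $R_0=\sum_{l\le l_0}{:}P^l{:}/l!$. Gaussian integration by parts gives
$$
\mathbb E[R_0\chi F(\Theta)]=\mathbb E[\chi\,\mathcal UF(\Theta)]+o(1)\tag{A.6}
$$
whenever $F$ and its derivatives are polynomially bounded on the support of $\chi$.

Next, let $\mathbf C$ be the circulant covariance of $\eta$ at $\Theta=0$, and let $\mathbf D$ be the circulant matrix of $D(L)$. The covariance at $\Theta$ is $\mathbf C+\mathbf C\mathbf D^\top(I\otimes\Theta)\mathbf D\mathbf C$. With $\partial$ the gradient in $\eta$, the heat equation gives
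$$
\nabla_{ij}\Lambda_\Theta=\sum_{t=1}^{T'}(\mathbf D\mathbf C\partial)_{t,i}(\mathbf D\mathbf C\partial)_{t,j}\Lambda_\Theta .
$$
The operator on the right does not depend on $\Theta$, so the identity can be iterated.

Put $Y=-\mathbf D\mathbf C\partial\log\Lambda_\Theta$. This is a circular Gaussian process with spectral density $(I+f\Theta)^{-1}f$. Let $S$ be obtained from $\mathcal L$ by replacing $\nabla_{ij}$ with $\sum_tY_{t,i}Y_{t,j}$. Then $\mathcal L^l\Lambda_\Theta={:}S^l{:}\,\Lambda_\Theta$, and so
$$
\mathcal Ub(\Theta)=\mathbb E_\Theta[\phi_TR_1],\qquad R_1=\sum_{l\le l_0}{:}S^l{:}/l!.\tag{A.7}
$$

*Step 4: Gaussian limits.* Let $P_j$ and $S_j$ be the polynomials corresponding to $\mathcal L_j$. View each as a path of Gaussian factors, in which neighbors are *linked* by a summation index. The path $P_j$ has $j$ links. The path $S_j$ has $2j+1$ links, alternating between dates and controls. In both cases the normalization is $T^{-1/2}$ per link, up to a constant.

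The expectation of a product of Wick products is a sum over pairings of the Gaussian factors, with no pair inside one Wick product. A pairing joins the links into closed cycles and open strings. For $S_j$, first fix the lag of every pair; the resulting weights are summable. A closed cycle then contributes a free date or a trace, hence $O(T)$. An open string contributes $O(1)$.

A closed cycle has at least two links, since linked factors cannot be paired with each other. A pairing therefore contributes $O(T^{-1/2})$ unless every link lies in a cycle of exactly two links. In that case the pairing preserves adjacency, so it matches whole paths of equal length, and its contribution factors over the matched pairs.

It follows that all mixed moments of these Wick products agree, up to $O(T^{-1/2})$, with those obtained by treating the paths of different lengths as independent Gaussian variables. Two copies of $S_j$ can be matched in the same or in opposite directions. The two matchings together give variance $\sigma_j^2+O(\tau)+o(1)$.

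Let $Z\sim N(0,1)$, and let $\mathrm{He}_l$ be the Hermite polynomials. By the moment comparison, ${:}P{:}$ and ${:}S{:}$ are asymptotically normal, and their Wick powers differ from the corresponding Hermite polynomials by $o(1)$ in $L_2$. Thus $R_0$, and $R_1$ given $\Theta$, are approximated in law and in moments by
$$
\sum_{l\le l_0}s^l\,\mathrm{He}_l(Z)/l!.\tag{A.8}
$$
For $R_0$, the scale $s$ is bounded for fixed $\tau$. For $R_1$, we have $s=s_0+O(\tau)+o(1)$ uniformly on the support of $\chi$.

As $l_0\to\infty$, (A.8) converges in $L_2$ to $e^{sZ-s^2/2}>0$, uniformly for bounded $s$. Write $\epsilon(l_0)$ for any quantity that vanishes as $l_0\to\infty$ with $\tau$ fixed. In particular, $\|(R_0)_-\|_2\le\epsilon(l_0)+o(1)$.

*Step 5: size and power.* The score for the entry $\Theta_{uv}$ is $\sqrt T\,{:}S_0{:}$, so $b$ is $O(\sqrt T)$-Lipschitz in that entry. By (A.4), the derivative of $\psi$ in that entry is at least a constant times $\sqrt T$. Moving the entry until $\theta=0$, or until $\theta=h/\sqrt T$, shows that on the support of $\chi$,
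$$
b\le\alpha+C|\psi|+o(1),\qquad b\ge\mathfrak p_T-C|\psi-h|-C\tau-o(1).
$$
These bounds are trivial when $|\psi|>1$ and $|\psi-h|>1$, respectively, so only moves of order $T^{-1/2}$ are needed.

The first bound gives $\mathbb E[\chi b]\le\alpha+O(\tau)+o(1)$. The second gives
$$
\Delta:=b-\mathfrak p_T+C\{(\psi-h)^2/\tau+2\tau\}+o(1)\ge0 .
$$
Hence $\mathbb E[R_0\chi\Delta]\ge-\|(R_0)_-\|_2\|\chi\Delta\|_2\ge-\epsilon(l_0)-o(1)$. By (A.4)–(A.6), we have $\mathbb E[R_0\chi]=1+o(1)$ and $\mathbb E[R_0\chi(\psi-h)^2]=O(\tau^2)+o(1)$, with a constant that does not depend on $l_0$. Together with (A.6) and (A.7), this yields
$$
\mathfrak p_T\le\mathbb E\big[\chi\,\mathbb E_\Theta(\phi_TR_1)\big]+O(\tau)+\epsilon(l_0)+o(1).
$$

Finally, use $\phi_TR_1\le k\phi_T+(R_1-k)_+$ with $k=\exp(s_0z_{1-\alpha}-s_0^2/2)$. By Step 4, and up to errors of the same kind, the expectation on the right is at most
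$$
k\alpha+\mathbb E\big(e^{s_0Z-s_0^2/2}-k\big)_+=\Phi(s_0-z_{1-\alpha}).
$$
Letting $T\to\infty$, then $l_0\to\infty$, and then $\tau\to0$ proves (A.3). ∎

The next lemma gives the bounds on $\sigma_j^2$ used above.

**Lemma A.1.** *Under Assumption 2.1 with $g=1$, $\sigma_j^2\ge0$ for all $j$. If the spectral density of $(u_t,v_t)$ is at least $I/c$, then $\sigma_0^2\ge c^{-2}$, and $\sigma_j^2\gtrsim\|K\|^{j+2}$ uniformly in $j\ge1$.*

*Proof.* Let $f_x$ and $f_\xi$ be the spectral densities of $x_t$ and $(u_t,v_t)$. Integrals are with respect to $d\omega/2\pi$. In the Fourier basis, $K$ is the integral operator with the bounded nonnegative kernel $k_1(\omega,\omega')=T^{-1}\operatorname{tr}(f_x(\omega)f_x(\omega'))$. Let $k_j\ge0$ be the kernel of $K^j$, and let $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Parseval's identity and the symmetry of $k_j$ give
$$
\sigma_j^2=\frac12\iint k_j(\omega,\omega')\operatorname{tr}\big(Ef_\xi(\omega)Ef_\xi(\omega')\big).
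$$
For $j=0$, this is a single integral with $\omega'=\omega$. The trace is nonnegative, and it is at least $2c^{-2}$ under the additional condition. Lastly, $\|K\|^{j+2}\le\operatorname{tr}K^{j+2}=\iint k_jk_2\lesssim\iint k_j$. ∎

# SUPPLEMENTARY MATERIAL

Here $v_t$ stands for any deterministic unit linear combination of its components, and $\Omega$ for the corresponding variance.

**Proposition S.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $\delta$ is small, and $q$ is large enough given $\delta$. With probability tending to one, $N^\top A^0N\succ0$ and $\|M^0\|\lesssim1$. The following also hold, uniformly over $|k|,|l|\le\sqrt T$.*

*(i) $\langle L_k,M^0-I\rangle=\tilde O(1)$ and $T^{-1}\langle L_k,M^0L_lM^0\rangle=H_{kl}+\tilde O(T^{-1/2})$.*

*(ii) $\mathbf v^\top M^0\mathbf v/T\xrightarrow{P}1$ and $\mathbf v^\top M^0\mathbf u/\sqrt{T\Omega}\xrightarrow{d}N(0,1)$.*

*(iii) If $|\tilde{\mathbf u}-M^0\mathbf u|+|\tilde{\mathbf v}-M^0\mathbf v|=\tilde O(1)$, then each sample autocovariance satisfies $s(k)=(H\gamma)(k)+\tilde O(T^{-1/2})$, and*
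$$
\frac1T\sum_t\tilde u_t\tilde v_t\tilde u_{t+k}\tilde v_{t+k}=s_{uv}(0)^2+s_{uu}(k)s_{vv}(k)+s_{uv}(k)s_{vu}(k)+\mathrm{cum}_k+\tilde O(T^{-1/2}).
$$

The proof comes after five lemmas. We begin with a reduction. Let $W=T^{-1/2}(w_1,\dots,w_T)^\top$, and let $X$ consist of its last $p$ columns. Truncate the filter at lag $T^2$ and the shocks at $T^\delta/2$, and then standardize the shocks and $w_t$ again.

For large $q$, a second moment bound on the Frobenius norm shows that this changes $W$ by $O_P(T^{-2})$. It changes $A^0$, $K$, the autocovariance sequences, and the fourth cumulants by $O(T^{-2})$. We prove the lemmas for the modified process, which involves finitely many shocks, each bounded by $T^\delta$.

Index the shocks by $\alpha=(t,i)$ and put $\partial_\alpha=\partial/\partial\varepsilon_\alpha$. With $\varphi_{j,i}=\Psi_je_i/\pi_j$, we have $W=\sum_\alpha\varepsilon_\alpha W^\alpha$, where
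$$
W^\alpha=T^{-1/2}\sum_{j:\,t+j\in[T]}\pi_je_{t+j}\varphi_{j,i}^\top .\tag{S.1}
$$
Put $\varpi_t=\sum_{s\in[T]}\pi_{s-t}$, so that $\varpi_t\lesssim1$ and $\sum_t\varpi_t\lesssim T$. The letter $\xi$ denotes $\mathbf u$ or $\mathbf v$, padded with zeros when needed. We write $\xi^\alpha=\partial_\alpha\xi$ and $X^\alpha=\partial_\alpha X$. Define
$$
B=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}=\sum_\alpha\varepsilon_\alpha B_\alpha,\qquad J=\begin{pmatrix}I_T&0\\0&-I_p\end{pmatrix},\qquad\mathcal B(Z)=\sum_\alpha B_\alpha ZB_\alpha,
$$
and, for $s\in[0,1]$,
$$
F_s=J+s^2\mathcal B(J)+sB,\qquad\text{so that}\qquad F_1=\begin{pmatrix}A^0&X\\X^\top&0\end{pmatrix}.
$$

The first lemma turns the dimension restriction into a stability bound.

**Lemma S.1.** *We have $\|\mathcal B^r(I)\|\lesssim\varrho^{r/2}$. The map $Z\mapsto Z-s^2J\mathcal B(Z)J$ has an inverse that is bounded in both the operator and the nuclear norm, uniformly in $s\in[0,1]$.*

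*Proof.* In block form,
$$
\mathcal B(Z)_{11}=\frac1T\sum_k\langle\Gamma_k^x,Z_{22}\rangle L_k,\quad\mathcal B(Z)_{22}=\frac1T\sum_k\langle L_k,Z_{11}\rangle\Gamma_k^x,\quad\mathcal B(Z)_{12}=\frac1T\sum_kL_kZ_{21}^\top\Gamma_k^x,\tag{S.2}
$$
and the remaining block is analogous. The first two maps are adjoint, and $\|\mathcal B(Z)_{11}\|_F^2\le\|K\|\|Z_{22}\|_F^2$. For block diagonal $Z$, therefore, $\|\mathcal B(Z)\|_F\le\sqrt\varrho\,\|Z\|_F$. By (S.2), also $\|\mathcal B(Z)\|\lesssim T^{-1/2}\|Z\|_F$. This proves the first claim.

The Cauchy–Schwarz inequality gives $\|\mathcal B^r(Z)\|\le\|\mathcal B^r(I)\|\|Z\|$ for every $Z$. As $\mathcal B$ is self-adjoint, the same bound holds in the nuclear norm. Since $JB_\alpha J=-B_\alpha$, conjugation by $J$ commutes with $\mathcal B$. The Neumann series gives the second claim. ∎

**Lemma S.2.** *There is an event $\mathcal E$, with $\Pr(\mathcal E^c)=O(T^{-r})$ for every $r$, on which $\|W\|+\sup_s\|F_s^{-1}\|\lesssim1$. This bound persists when any one shock is replaced by any value in $[-T^\delta,T^\delta]$.*

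*Proof.* We use the theorem "Sharp matrix concentration" of Brailovskaya and van Handel (2024, Section 2.3). Let $F=F_0+\sum_\alpha\varepsilon_\alpha C_\alpha$ be a symmetric $d\times d$ matrix. Let $F_{\rm free}$ be obtained by replacing the shocks with free semicircular variables. Put $\sigma^2=\|\sum_\alpha C_\alpha^2\|$, let $\nu^2$ be the norm of the covariance matrix of the entries, and suppose that $\|\varepsilon_\alpha C_\alpha\|\le R$. The theorem implies that, with probability at least $1-2de^{-x}$, every eigenvalue of $F$ is within
$$
C\{(\nu\sigma)^{1/2}(\log d)^{3/4}+\nu x^{1/2}+R^{1/3}\sigma^{2/3}x^{2/3}+Rx\}
$$
of the spectrum of $F_{\rm free}$.

For $F_s$, and for the symmetric dilation of $W$, we have $\sigma\lesssim1$, $\nu\lesssim T^{-1/2}$, and $R\lesssim T^{\delta-1/2}$. With $x=\log^2T$, the distance is $o(1)$. A centered free model has norm at most $2\sigma$, which bounds $\|W\|$.

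As in Lehner (1999), realize the semicircular variables as $\ell_\alpha+\ell_\alpha^*$, where $\ell_\alpha^*\ell_{\alpha'}=\mathbf 1\{\alpha=\alpha'\}$. With $U=\sum_\alpha JB_\alpha\otimes\ell_\alpha$, direct multiplication gives
$$
(F_s)_{\rm free}=(I+sU)^*J(I+sU),\qquad\|U^r\|^2=\|\mathcal B^r(I)\|.
$$
By Lemma S.1, $(F_s)_{\rm free}$ has a uniformly bounded inverse. A union bound over a grid of mesh $1/T$ and Lipschitz continuity in $s$ give the bound on $F_s^{-1}$. Changing one shock moves $W$ and $F_s$ by only $O(T^{\delta-1/2})$. ∎

Put $G=(F_s-iT^{-10}I)^{-1}$. This matrix is symmetric, has norm at most $T^{10}$, and satisfies $\partial_\alpha G=-sGB_\alpha G$. On $\mathcal E$ it differs from the real matrix $F_s^{-1}$ by $O(T^{-10})$.

We write $Y\prec b$, or $Y=O_\prec(b)$, if $\|Y\|_r\le C_rT^{C\delta}b$ for all $r\ge1$, with $C$ universal. All quantities below are polynomially bounded, and those involving the index $\alpha$ carry a factor $\varpi_t$. The contribution of $\mathcal E^c$ is therefore always negligible.

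We use two standard facts. First, if $f^{(\alpha)}$ is $f$ with $\varepsilon_\alpha$ resampled, then for $r\geq2$ (Boucheron et al., 2005, Theorem 2),
$$
\|f-\mathbb Ef\|_r\le C_r\Big\|\Big(\sum_\alpha|f-f^{(\alpha)}|^2\Big)^{1/2}\Big\|_r.\tag{S.3}
$$
Second, if $\kappa_{r,\alpha}$ are the cumulants of $\varepsilon_\alpha$, then (Lytova and Pastur, 2009, Proposition 3.1)
$$
\mathbb E[\varepsilon_\alpha f]=\sum_{r=1}^{11}\frac{\kappa_{r+1,\alpha}}{r!}\mathbb E[\partial_\alpha^rf]+O\Big(T^{13\delta}\,\mathbb E\sup_{|\varepsilon_\alpha|\le T^\delta}|\partial_\alpha^{12}f|\Big).\tag{S.4}
$$

A *word* is a product of a bounded number of factors, each equal to $W$, $W^\top$, $G$, or a deterministic matrix of bounded norm.

**Lemma S.3.** *Let $Y$ be a word, and let $\mathbf a,\mathbf b$ be deterministic unit vectors. The following hold uniformly in $s$.*

*(i) $\mathbf a^\top(Y-\mathbb EY)\mathbf b\prec T^{-1/2}$ and $\operatorname{tr}(Y-\mathbb EY)\prec1$. On $\mathcal E$, we have $\sum_\alpha|\mathbf a^\top(Y-Y^{(\alpha)})\mathbf b|^2\lesssim T^{C\delta-1}$ simultaneously for all unit vectors.*

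*(ii) For $U\in\{W,W^\top,B\}$, the matrix $\mathbb E[UY]-\sum_\alpha\mathbb E[(\partial_\alpha U)\partial_\alpha Y]$ has operator norm $O_\prec(T^{-1/2})$ and nuclear norm $O_\prec(1)$.*

*Proof.* The derivative $\partial_\alpha^rY$ is a bounded sum of *chains* $C_\alpha=Y_0U_1Y_1\cdots U_rY_r$. Here the $Y_l$ are words not indexed by $\alpha$, and each $U_l$ is $W^\alpha$ or its transpose. On $\mathcal E$, even after changing $\varepsilon_\alpha$,
$$
\|C_\alpha\|_*\lesssim\varpi_tT^{-r/2}.\tag{S.5}
$$
We claim that on $\mathcal E$, for all unit vectors and $r\ge1$,
$$
\sum_\alpha|\mathbf a^\top C_\alpha\mathbf b|\lesssim T^{1-r/2},\qquad\sum_\alpha|\mathbf a^\top C_\alpha\mathbf b|^2\lesssim T^{-1},\qquad\sum_\alpha|\operatorname{tr}C_\alpha|^2\lesssim1,
$$
and that $\sum_\alpha|\operatorname{tr}C_\alpha|\lesssim1$ when $r\ge3$.

To see this, expand each $U_l$ by (S.1) and fix the lags, whose weights are summable. At most $T$ values of $t$ contribute. For every vector $h$,
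$$
\sum_t|h^\top e_{t+j}|^2\le|h|^2,\qquad\sum_i|h^\top\varphi_{j,i}|^2\lesssim|h|^2 .
$$
Applying Cauchy–Schwarz to the two outer factors gives the first bound. For $r=1$, the second sum factors over $t$ and $i$, and the third is $T^{-1}$ times a squared Frobenius norm of order $T$. For $r\ge2$, both follow from the first bound and (S.5).

For $r=3$, the trace is a product of three bilinear forms in three vectors $e$ and three vectors $\varphi$. At least one form pairs an $e$ with a $\varphi$, and its absolute values sum to $O(T^{3/2})$ over $(t,i)$. This gives the last bound. For $r\ge4$, it follows from (S.5).

For (i), expand $Y-Y^{(\alpha)}$ by Taylor's formula to second order, bound the remainder by (S.5), and use (S.3). For (ii), apply (S.4) to $U=\sum_\alpha\varepsilon_\alpha\partial_\alpha U$. The terms beyond the first are chains with $r\ge3$, and the remainder is negligible by (S.5). The nuclear norm bound follows by taking traces against deterministic matrices of norm one. ∎

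For $s=1$, let $M$ and $R$ be the upper left and upper right blocks of $G$.

**Lemma S.4.** *For $s=1$ and deterministic unit vectors $\mathbf a,\mathbf b$:*

*(i) $\mathbf a^\top(G-J)\mathbf b\prec T^{-1/2}$ and $\langle L_k,M-I\rangle\prec1$;*

*(ii) $\|\mathbb E[M\mathcal T(\gamma)M]-\mathcal T(H\gamma)\|\prec T^{-1/2}$ whenever $|\gamma|_1\lesssim1$;*

*(iii) $|\sum_\alpha B_\alpha G\xi^\alpha|\prec T^{-1/2}$, $\ \xi^\top G\mathbf b\prec1$, and $\mathbf v^\top M\mathbf v=T+O_\prec(\sqrt T)$.*

*Proof.* By (S.2) and Lemma S.3(i), $\|\mathcal B(Y-\mathbb EY)\|\prec T^{-1}$ for every word $Y$ of the size of $G$.

(i) For general $s$, put $\Delta=\mathbb EG-J$. Take expectations in $(F_s-iT^{-10}I)G=I$ and use Lemma S.3(ii). This gives
$$
(J-s^2\mathcal B(\Delta))(J+\Delta)=I+E,\qquad\|E\|\prec T^{-1/2},\quad\|E\|_*\prec1 .
$$
Equivalently, $\Delta-s^2J\mathcal B(\Delta)J=s^2J\mathcal B(\Delta)\Delta+JE$. By Lemma S.1,
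$$
\|\Delta\|\lesssim\|\Delta\|^2+\|E\|,\qquad\|\Delta\|_*\lesssim\|\Delta\|\|\Delta\|_*+\|E\|_* .
$$
The matrix $\Delta$ is continuous in $s$ and is $O(T^{-10})$ at $s=0$. The first inequality therefore forces $\|\Delta\|\prec T^{-1/2}$ on all of $[0,1]$. The second then gives $\|\Delta\|_*\prec1$. Now apply Lemma S.3(i).

(ii) Put $D=\operatorname{diag}(\mathcal T(\gamma),0)$ and $Y=\mathbb E[GDG]$. The same argument, applied to $(F_1-iT^{-10}I)GDG=DG$, gives
$$
JY-\mathcal B(Y)J=DJ+O_\prec(T^{-1/2}).
$$
By Lemma S.1, $Y=\sum_{r\ge0}\mathcal B^r(D)+O_\prec(T^{-1/2})$. By (S.2), the upper left block of this series is $\mathcal T((I-K\Lambda)^{-1}\gamma)$, where $\Lambda=\operatorname{diag}((1-|k|/T)_+)$.

Since $|K_{kl}|\lesssim\pi_k\pi_l$, the operator $K(I-\Lambda)$ has norm $O(T^{-1})$ from $\ell_2$ to $\ell_1$, and $H=I+KH$ is bounded on $\ell_1$. Thus $|(I-K\Lambda)^{-1}\gamma-H\gamma|_1\lesssim T^{-1}$.

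(iii) Put $c_k=\mathbb E[\xi_tx_{t+k}]$. Then $|c_k|\lesssim\pi_k$, and $c_0=0$ by the definition of the projections. The two blocks of $\sum_\alpha B_\alpha G\xi^\alpha$ are
$$
T^{-1/2}\sum_kL_k^\top Rc_k\qquad\text{and}\qquad T^{-1/2}\sum_{k\ne0}\langle L_k,M\rangle c_k .
$$
Both have norm $O_\prec(T^{-1/2})$, by (i). Lemma S.3(ii) now gives
$$
\mathbb E[\xi^\top G\mathbf b]=O_\prec(1),\qquad\mathbb E[\mathbf v^\top M\mathbf v]=\mathbb E\langle\mathcal T(\gamma_{vv}),M\rangle+O_\prec(\sqrt T).
$$
Part (i) and Lemma S.3(i) complete the proof. ∎

**Lemma S.5.** *Let $s=1$.*

*(i) For $l=1,\dots,4$, let $\zeta_l=e_{s_l}^\top M\xi_l$, where $\xi_l\in\{\mathbf u,\mathbf v\}$ and $s_l\in[T]$. Put $g_{lk}=(H\gamma_{\xi_l\xi_k})(s_k-s_l)$. Up to errors $O_\prec(T^{-1/2})$, we have $\mathbb E\zeta_1=0$, $\mathbb E[\zeta_1\zeta_2]=g_{12}$, and*
$$
\mathbb E[\zeta_1\zeta_2\zeta_3\zeta_4]=g_{12}g_{34}+g_{13}g_{24}+g_{14}g_{23}+\operatorname{cum}(\xi_{1,s_1},\dots,\xi_{4,s_4}).
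$$

*(ii) $\operatorname{Re}(\mathbf v^\top M\mathbf u)/\sqrt{T\Omega}\xrightarrow{d}N(0,1)$.*

*Proof.* We expand $\mathbb E[Zf]$, where $Z=\mathbf a^\top G\xi=\sum_\alpha\varepsilon_\alpha h_\alpha$ and $h_\alpha=\mathbf a^\top G\xi^\alpha$. There are two cases.

- In case (i), $\mathbf a=e_{s_1}$, $\xi=\xi_1$, and $f$ is a product of at most three other $\zeta_l$. Put $d_\alpha=0$.
- In case (ii), $\mathbf a=\mathbf v/\sqrt T$, $\xi=\mathbf u$, and $f=e^{i\lambda\operatorname{Re}Z}$ with $\lambda$ bounded. Put $d_\alpha=T^{-1/2}(\mathbf v^\alpha)^\top\mathbf u^\alpha$. The imaginary parts of $Z$ and its derivatives are negligible, and we omit $\operatorname{Re}$.

*Step 1: sizes of derivatives.* Let $b_{j,i}$ be $T^{-1/2}$ plus the norm of the first $1+g$ entries of $\varphi_{j,i}$. Put
$$
\omega_\alpha=\sum_{s\in[T]}\pi_{s-t}b_{s-t,i},\qquad\nu_\alpha=T^{-1/2}\omega_\alpha+\sum_{l=1}^4\pi_{s_l-t}b_{s_l-t,i},
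$$
omitting the last sum in case (ii). Then $|\xi^\alpha|+\varpi_tT^{-1/2}\lesssim\omega_\alpha$. Since $\sum_ib_{j,i}^2\lesssim1$,
$$
\sum_i\omega_\alpha^2\lesssim\varpi_t^2,\qquad\sum_\alpha\omega_\alpha^2\lesssim T,\qquad\sum_\alpha\nu_\alpha^2\lesssim1 .
$$

Expand $B_\alpha$ into rank-one terms by (S.1). Each term pairs a deterministic vector in the first block with one in the second. Apply Lemma S.4(i) and (iii) to every resulting bilinear form in $G$, and recall that $J$ is block diagonal. Summing absolute values gives
$$
|B_\alpha G\mathbf a|\prec\nu_\alpha,\quad|B_\alpha G\xi|\prec\varpi_tT^{-1/2},\quad\mathbf a^\top GB_\alpha G\xi^\alpha\prec\frac{\omega_\alpha}T,\quad(\mathbf v^\alpha)^\top GB_\alpha G\mathbf u^\alpha\prec\frac{\omega_\alpha^2}T .
$$
With $\partial=\partial_\alpha$, the product rule then yields
$$
\begin{aligned}
&h_\alpha\prec\nu_\alpha,&&\partial h_\alpha=d_\alpha+O_\prec(T^{-1/2}\nu_\alpha),&&\partial^rh_\alpha\prec T^{(1-r)/2}\nu_\alpha\omega_\alpha\quad(r\ge2),\\
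&\partial Z\prec\nu_\alpha,&&\partial^2Z=2d_\alpha+O_\prec(T^{-1/2}\nu_\alpha),&&\partial^rZ\prec T^{-1/2}\nu_\alpha\quad(r\ge3).
\end{aligned}\tag{S.6}
$$
In case (i), the bounds for $Z$ hold for every $\zeta_l$.

Apply (S.4) to $\sum_\alpha\mathbb E[\varepsilon_\alpha h_\alpha f]$. By (S.5), on $\mathcal E$ and uniformly in the value of $\varepsilon_\alpha$, we have $|\partial^rh_\alpha|\lesssim\varpi_tT^{-r/2}$ and $|\partial^rZ|\lesssim T^{(1-r)/2}$. In case (ii), these bounds and (S.6) also give $\sup_{\varepsilon_\alpha}|\partial Z|\prec T^{-1/2}$. In both cases, therefore, $\sup_{\varepsilon_\alpha}|\partial^{12}(h_\alpha f)|\prec\varpi_tT^{-3}$. The remainders sum to $O_\prec(T^{-1})$.

*Step 2: terms with no derivative on $f$.* We show that $\sum_\alpha\kappa_{r+1,\alpha}\partial^rh_\alpha\prec T^{-1/2}$ for each $r\ge1$.

For $r=1$, use Lemma S.4(iii). In case (ii) there is an additional term $T^{-1/2}\langle\mathcal T(\gamma_{vu}),M\rangle$. It is $O_\prec(T^{-1/2})$ by Lemma S.4(i), since $\gamma_{vu}(0)=0$. For $r\ge3$, use (S.6) and $\sum_\alpha\nu_\alpha\omega_\alpha\lesssim\sqrt T$.

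For $r=2$, up to $O_\prec(T^{-1/2})$ the sum is $2\sum_\alpha\kappa_{3,\alpha}\mathbf a^\top GB_\alpha GB_\alpha G\xi^\alpha$. By the rank-one expansion, replacing the last two factors $G$ by $J$ costs $O_\prec(T^{-1}\sum_\alpha\nu_\alpha\omega_\alpha)=O_\prec(T^{-1/2})$. What remains is $-2\mathbf a^\top M\mathbf b$, with the deterministic vector
$$
\mathbf b=\sum_\alpha\kappa_{3,\alpha}X^\alpha(X^\alpha)^\top\xi^\alpha,\qquad|\mathbf b_s|\prec\frac1T\sum_\alpha\pi_{s-t}\omega_\alpha\lesssim T^{-1/2}.
$$
Lemma S.4 gives $\mathbf a^\top M\mathbf b\prec T^{-1/2}$ in both cases.

*Step 3: the second cumulant term.* Let $Z'=\mathbf a'^\top G\xi'$ be one of the variables in $f$. The upper right block of $\sum_\alpha h_\alpha B_\alpha$ is $T^{-1/2}\sum_kL_k^\top M\mathbf a\,c_k^\top$. Hence the part of $\sum_\alpha h_\alpha\partial Z'$ that comes from differentiating $G$ equals
$$
-T^{-1/2}\sum_k\big\{(\mathbf a'^\top ML_k^\top M\mathbf a)(c_k^\top R^\top\xi')+(\mathbf a'^\top Rc_k)(\mathbf a^\top ML_kM\xi')\big\}.
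$$
This is $O_\prec(T^{-1/2})$, because Lemma S.4 gives $c_k^\top R^\top\xi'\prec\pi_k$ and $\mathbf a'^\top Rc_k\prec\pi_kT^{-1/2}$.

*Step 4: case (i).* By Step 3 and Lemmas S.3(i) and S.4(ii),
$$
\sum_\alpha h_\alpha\partial\zeta_l=e_{s_1}^\top M\mathcal T(\gamma_{\xi_1\xi_l})Me_{s_l}+O_\prec(T^{-1/2})=g_{1l}+O_\prec(T^{-1/2}).
$$
Every other term with a derivative on $f$ has at least two factors of order $\nu_\alpha$. By (S.6), such terms sum to $O_\prec(T^{-1/2})$ unless $h_\alpha$ is undifferentiated and each $\zeta_l$ is differentiated at most once.

In the remaining terms, replace $h_\alpha$ by $\xi^\alpha_{1,s_1}$ and $\partial\zeta_l$ by $\xi^\alpha_{l,s_l}$. Each replacement has error $O_\prec(T^{-1/2})$ and leaves at least two factors of order $\nu_\alpha$. The resulting sums over $\alpha$ are joint cumulants. Thus, for $S\subset\{2,3,4\}$,
$$
\mathbb E\Big[\zeta_1\prod_{l\in S}\zeta_l\Big]=\sum_{\emptyset\ne I\subset S}\kappa(I)\,\mathbb E\prod_{l\in S\setminus I}\zeta_l+O_\prec(T^{-1/2}).
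$$
Here $\kappa(\{l\})=g_{1l}$. For $|I|\ge2$, $\kappa(I)$ is the joint cumulant of the $\xi_{l,s_l}$ with $l\in I\cup\{1\}$. This recursion proves (i).

*Step 5: case (ii).* Now $\nu_\alpha\lesssim T^{-1/2}$, so the terms with two or more differentiated copies of $Z$ sum to $O_\prec(T^{-1/2})$. By (S.6) and Step 2, up to the same error,
$$
\mathbb E[Zf]=i\lambda\,\mathbb E\Big[f\sum_\alpha\big\{h_\alpha\partial Z+\kappa_{3,\alpha}d_\alpha(h_\alpha+\partial Z)+\kappa_{4,\alpha}d_\alpha^2\big\}\Big].
$$

By Step 3, the first sum is
$$
T^{-1}\{\mathbf v^\top M\mathcal T(\gamma_{uu})M\mathbf v+\mathbf v^\top M\mathcal T(\gamma_{uv})M\mathbf u\}+O_\prec(T^{-1/2}).
$$
By part (i) and Lemma S.3(i), this equals $\gamma_{uu}^\top H\gamma_{vv}+\gamma_{uv}^\top H\gamma_{vu}+O_\prec(T^{-1/2})$.

In the second sum,
$$
h_\alpha+\partial Z=T^{-1/2}(2\mathbf v^\top G\mathbf u^\alpha+\mathbf u^\top G\mathbf v^\alpha)+O_\prec(T^{-1}).
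$$
We have $\sum_\alpha|d_\alpha|\lesssim\sqrt T$, $\sum_\alpha d_\alpha^2\lesssim1$, and $\|\sum_\alpha\xi^\alpha(\xi^\alpha)^\top\|\lesssim1$. So the deterministic vectors $\sum_\alpha\kappa_{3,\alpha}d_\alpha\xi^\alpha$ have norm $O_\prec(1)$. By Lemma S.4(iii), the second sum is $O_\prec(T^{-1/2})$.

The third sum equals $\sum_k(1-|k|/T)_+\mathrm{cum}_k$.

The characteristic function $\phi$ of $Z$ therefore satisfies $\phi'(\lambda)=-\lambda\Omega\phi(\lambda)+o(1)$, uniformly for bounded $\lambda$. Hence $\phi(\lambda)-e^{-\lambda^2\Omega/2}\to0$. Since $\Omega$ is bounded, and bounded away from zero by Lemma A.1, this proves (ii). ∎

**Proof of Proposition S.1.** We first prove the claims for the modified process, with $M$ in place of $M^0$. Parts (i) and (ii) follow from Lemmas S.3–S.5. So does the claim about second moments in (iii), for the vectors $M\mathbf u$ and $M\mathbf v$.

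For their fourth moments, Lemma S.5(i) gives the expectation, and we need concentration. Lemma S.4(iii) gives $\max_t|(M\xi)_t|\prec1$. Let $\Delta_\alpha$ be the change in $M\xi$ when $\varepsilon_\alpha$ is resampled. On $\mathcal E$, (S.5) and Lemma S.3(i) give
$$
|\Delta_\alpha|\lesssim T^{\delta},\qquad\sum_\alpha|h^\top\Delta_\alpha|^2\lesssim T^{C\delta}|h|^2\quad\text{for all }h .
$$
In particular, $\sum_\alpha|\Delta_\alpha|^4\prec T$.

The change in a fourth sample moment consists of linear terms $T^{-1}h^\top\Delta_\alpha$ and a remainder. Here $h$ does not depend on $\alpha$ and $|h|\prec\sqrt T$. The remainder is at most $O_\prec(T^{-1})$ times the sum of $|\Delta_\alpha|^2$ over $\xi\in\{\mathbf u,\mathbf v\}$. The squared changes therefore sum to $O_\prec(T^{-1})$, and (S.3) gives the required concentration.

All moment orders are controlled, so the bounds are uniform over $k$ and $l$. Perturbing $M\mathbf u$ and $M\mathbf v$ by $\tilde O(1)$ in Euclidean norm changes the second and fourth sample moments by $\tilde O(T^{-1/2})$. This gives (iii) in the stated form.

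Next, return to the original process. Its matrix $F_1$ differs from the modified one by $O_P(T^{-2})$. On $\mathcal E$, the path $F_s$ is uniformly invertible and starts at $J$. With probability tending to one, therefore, the original $F_1$ has a bounded inverse, $T$ positive eigenvalues, and $p$ negative eigenvalues.

In particular, $X$ has full column rank. Let $N_0$ be an orthonormal basis of the null space of $X^\top$. Block elimination shows that $F_1$ is congruent to
$$
N_0^\top A^0N_0\oplus\begin{pmatrix}0&I_p\\I_p&0\end{pmatrix}.
$$
Hence $N_0^\top A^0N_0\succ0$. The upper left block of $F_1^{-1}$ is $M_0=N_0(N_0^\top A^0N_0)^{-1}N_0^\top$, and $\|M_0-M\|=O_P(T^{-2})$. All conclusions thus hold for $M_0$.

Finally, we account for the intercept. With $\iota=T^{-1/2}(1,\dots,1)^\top$,
$$
M^0=M_0-M_0\iota(\iota^\top M_0\iota)^{-1}\iota^\top M_0 .
$$
By Lemma S.4, $\iota^\top M_0\iota\xrightarrow{P}1$ and $\iota^\top M_0\xi=\tilde O(1)$. This rank-one correction changes the unnormalized traces in (i) by $O_P(1)$. It changes the bilinear forms in (ii), and the vectors $M_0\xi$ in Euclidean norm, by $\tilde O(1)$. None of the conclusions is affected. ∎
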